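# The Limit Precision of $L_\beta$ Similarity Measures for Image Retrieval by Example under the Best Recoding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many image retrieval systems recode each feature vector and then sort the database by an $L_\beta$ distance. We determine the best average precision of such systems as $N\to\infty$, when feature vectors have $N$ iid quantized components, the variability within classes connects all quantization levels, and the database has $e^{RN}$ classes of fixed size. The recoding is arbitrary, provided that queries and database share it and that its dimension is subexponential in $N$. The answer depends on two numbers $J\le I$. Here $I$ is the mutual information, per component, between two images of one class, and $J$ is the least mutual information among laws that have the same marginals and dominate their joint law in the semidefinite order. For $0<\beta\le2$, the best precision is $1$ when $R<J$, exactly $1/2$ when $J<R<I$, and $0$ when $R>I$. For $2<\beta\le\infty$, it is $1$ for all $R<I$. The upper bound needs no assumption on margins or numerical precision. We characterize the pdfs for which $J=I$, and show that $J$ can be arbitrarily small while $I$ is arbitrarily large.

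## 1. INTRODUCTION

A system for retrieval by example makes two choices: how to represent an image, and how to compare two representations. Tarel and Boughorbel [16] observed that these choices cannot be studied separately, since a change of representation can be undone by a change of similarity measure. They considered the measures $S_{\alpha,\beta}$, which raise each feature component to a power $\alpha$ and then apply an $L_\beta$ distance. In an approximate model with two classes, they optimized each parameter with the other fixed. Among $L_\beta$ distances with $\beta\ge 1$, they found $L_1$ best for exponential variability, $L_2$ for Gaussian and $L_\infty$ for uniform. They also named two obstacles to a general answer: the set of all measures is too large to search, and a small database says little about a large one.

Today the power $\alpha$ is replaced by a learned map of the whole feature vector, and the distance is usually Euclidean, cosine or Hamming. A question arises: if the map is the best possible, does the choice of distance still matter on a large database?

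With no constraint on the similarity measure, the number of classes that can be distinguished is governed by a mutual information $I$ [19]. For one fixed measure that is a sum over components, it is given by the theory of mismatched decoding [9]. Neither result bounds what an arbitrary nonlinear map followed by a distance can do.

Known lower bounds on dimension concern the exact representation of prescribed neighborhoods. The bounds of [18, 4] allow different maps for queries and database, and require every query to be answered with a margin. Neyshabur et al. [11] construct a neighborhood relation for which one shared binary code must be exponentially longer than two distinct codes. David, Karthik and Laekhanukit [7] show that the complete bipartite graph can be represented in logarithmic dimension in $L_\beta$ for $\beta>2$, while $L_2$ needs linear dimension. Their upper bound suggests the threshold found here. For $1\le\beta<2$ their lower bound is only logarithmic, and the Euclidean bound collapses when it is enough to represent a dense subgraph [8]. For linear maps, the cost of sharing is analyzed in [15] through a semidefinite constraint. None of these works gives the precision attainable on a random database, where some errors are allowed.

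We compute this precision in the model of independent components of [16], with quantized features and exponentially many classes. The optimization is over all shared maps of subexponential dimension. The result has three consequences in this model.

- All exponents $0<\beta\le2$ have the same limit precision, and binary codes approach it. In particular, the fractional exponents recommended in [1] bring nothing once the map is optimized.
- These exponents retrieve reliably only up to a rate $J$, given by a small convex program. Between $J$ and $I$ their best precision is exactly one half.
- Every exponent $\beta>2$ retrieves reliably up to $I$, and so is as good as any similarity measure.

In Section 2, we describe the model. In Section 3, we define $J$ and state the theorem. In Section 4, we construct the optimal maps. Section 5 contains the upper bound for $\beta\le2$, which is the main step. In Section 6, we compare $J$ and $I$ for several pdfs.

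## 2. STATISTICAL MODEL

Each feature component takes values in a set $\mathcal A$ of $M\ge2$ levels, so an image is a point of $\Omega=\mathcal A^N$. A class is a vector $\Theta=(\Theta_1,\dots,\Theta_N)$ whose entries are iid with law $\pi$ on a finite set. Given $\Theta$, the images of the class are independent, and have independent components with laws $p(\cdot|\Theta_i)$.

Two images of the same class therefore have the law $P^N$, the $N$-fold product of
$$P(a,b)=\sum_\theta \pi(\theta)\,p(a|\theta)\,p(b|\theta).$$
The matrix $P$ is symmetric and positive semidefinite (psd). We denote its marginal by $\mu$, and assume $\mu>0$. We also assume throughout that $P$ is *connected*: the graph on $\mathcal A$ with edges $\{P(a,b)>0\}$ is connected.

The database has $N_c=\lceil e^{RN}\rceil$ independent classes, with $R>0$, and a fixed number $N_i\ge2$ of images per class. One image $X$ is the query. The other images are sorted by a dissimilarity $\delta(X,\cdot)$, ties are broken at random, and the first $N_i-1$ are returned. The *average precision* is the expected fraction of returned images that lie in the class of $X$. It equals the probability that a given classmate $Y$ of $X$ is returned.

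A *recoding* is any map $\phi:\Omega\to\mathbb R^d$. It defines
$$\delta(x,y)=\sum_{l=1}^d|\phi_l(x)-\phi_l(y)|^\beta ,\tag{1}$$
with the maximum norm when $\beta=\infty$. This covers the measures $S_{\alpha,\beta}$ and the Hamming, cosine and Mahalanobis distances, after any feature map.

A sequence of recodings is *admissible* if $\log d=o(N)$, that is, $d=N_c^{o(1)}$. Some such restriction is needed. Indeed, adding a large constant off the diagonal turns any symmetric dissimilarity into a squared Euclidean distance in dimension $M^N$.

We write $\mathrm{Prec}_\beta(R)$ for the supremum, over admissible sequences, of the upper limit of the average precision as $N\to\infty$.

## 3. OPTIMIZATION CRITERION

Let $\mathcal Q$ be the set of symmetric probability matrices with marginals $\mu$. For $Q\in\mathcal Q$, let
$$I(Q)=\sum_{a,b}Q(a,b)\log\frac{Q(a,b)}{\mu(a)\mu(b)}.$$
We write $Q\succeq P$ when $Q-P$ is psd. The two critical rates are
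$$I=I(P),\qquad J=\min\{I(Q):\ Q\in\mathcal Q,\ Q\succeq P\}.\tag{2}$$
Clearly $J\le I$.

**Theorem 1.** *In the model of Section 2, the best limit precision is as follows.*

| $\mathrm{Prec}_\beta(R)$ | $R<J$ | $J<R<I$ | $R>I$ |
|---|---|---|---|
| $0<\beta\le2$ | $1$ | $1/2$ | $0$ |
| $2<\beta\le\infty$ | $1$ | $1$ | $0$ |

Equivalently to the upper bound in the middle column, for $\beta\le2$, $R>J$ and $\varepsilon>0$ there is $c>0$ such that precision $\frac12+\varepsilon$ requires $d\ge N_c^{\,c}$ for all large $N$.

The role of $J$ can be explained informally. When $\beta\le2$ and $Q\succeq P$, the mean of $\delta$ under $Q^N$ is at most its mean under $P^N$, whatever the recoding. When $R>I(Q)$, the database contains many irrelevant images that look like $Q$-partners of the query. However, a comparison of means says nothing about ranks, and half of the relevant images can still be retrieved.

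We first replace precision by a statement about pairs. For a symmetric dissimilarity $\delta\geq0$ and large $N$, put $\rho=N/(N_c-1)$ and
$$r(x)=\min\{u:\ \mu^N\{y:\delta(x,y)\le u\}>\rho\}.$$

**Lemma 2.** *(a) The average precision is at most $\Pr\{\delta(X,Y)<r(X)\}+O(1/N)$.*

*(b) If $Q\in\mathcal Q$ and $I(Q)<R$, there is $c>0$, independent of $\delta$, such that for large $N$*
$$Q^N\{(x,y):\ \delta(x,y)<\max(r(x),r(y))\}\le e^{-cN}.$$

*Proof.* (a) Take one image from each other class. Given $X$ and $Y$, the number of these images with $\delta(X,\cdot)\le r(X)$ is binomial with mean above $N$. It is at least $N/2$ with probability $1-O(1/N)$. If so, and if $\delta(X,Y)\ge r(X)$, then $Y$ is returned with probability at most $2N_i/N$.

(b) The set has measure at most $2\rho$ under $\mu^N\otimes\mu^N$. Take $I(Q)<R'<R$. By Hoeffding's inequality, the likelihood ratio of $Q^N$ to $\mu^N\otimes\mu^N$ exceeds $e^{NR'}$ with exponentially small $Q^N$-probability. The rest of the set has $Q^N$-measure at most $2\rho e^{NR'}$. ∎

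Taking $Q=P$ proves the last column of Theorem 1, which is the classical limit of [19].

## 4. OPTIMIZATION OVER THE RECODING

In this section, we prove the lower bounds of Theorem 1 in the following form.

**Proposition 3.**

*(a) If $R<J$, there are binary recodings with $d=O(N)$ whose precision tends to $1$ for every finite $\beta$.*

*(b) If $R<I$ and $2<\beta<\infty$, there are recodings into $\{-1,0,1\}^d$ with $d=O(N)$ whose precision tends to $1$. They depend on $P$ and $R$ only through $M$ and a positive lower bound on $I-R$.*

*(c) If $R<I$ and $\beta=\infty$, there are recodings with $d=N^{O(1)}$ whose precision tends to $1$.*

*(d) If $R<I$ and $\varepsilon>0$, there are binary recodings with $d=O(N)$ whose precision is at least $\frac12-\varepsilon$ for large $N$ and every finite $\beta$.*

### 4.1 Scores

We call *score* a function
$$\sigma(x,y)=\Lambda\,E[\varsigma\,u(x)u(y)],$$
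where $\Lambda>0$ does not depend on $N$, and $(\varsigma,u)$ is a random pair made of a sign and a function $u:\Omega\to[-1,1]$.

For example, let $G$ be a nonzero symmetric matrix indexed by $\mathcal A^t$, and let $\mathbf i$ be a list of $t$ independent uniform positions. Then $E\,G(x_{\mathbf i},y_{\mathbf i})$ is a score. To see this, write $G=\sum_j\lambda_ju_ju_j^T$ with unit vectors $u_j$. Draw $j$ with probability proportional to $|\lambda_j|$, and take $\varsigma=\operatorname{sign}\lambda_j$ and $u(x)=u_j(x_{\mathbf i})$.

A score *separates* if there are constants $\sigma_0<\sigma_1$ such that, with probability tending to $1$, all classmates have $\sigma(X,\cdot)\ge\sigma_1$ and all images of other classes have $\sigma(X,\cdot)\le\sigma_0$.

**Lemma 4.** *If $R<I$, there is a separating score. If $R<J$, there is one with $\varsigma=1$.*

*Proof.* Let $\hat I(x,y)$ be the mutual information of the empirical law of the pairs $(x_i,y_i)$. This is the score of the universal decoder of [6]. By the method of types [6],
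$$\mu^N\{y:\hat I(x,y)\ge R'\}\le(N+1)^{M^2}e^{-NR'}.$$
Hence, for every $R'>R$, all images of other classes have $\hat I(X,\cdot)<R'$ with probability tending to $1$. For a classmate, the empirical law tends to $P$.

Let $0<\varepsilon\le(I-R)/5$. Let $G$ be the function $\hat I$ on $\mathcal A^t\times\mathcal A^t$, and let $\sigma(x,y)=E\,G(x_{\mathbf i},y_{\mathbf i})$. Mutual information is uniformly continuous on the simplex. By the law of large numbers, $|\sigma-\hat I|\le\varepsilon$ everywhere for some $t=t(M,\varepsilon)$. This score separates, with $\sigma_0=R+2\varepsilon$ and $\sigma_1=R+3\varepsilon$.

Now let $R<R'<J$. The compact convex set $\mathcal K=\{Q\in\mathcal Q:I(Q)\le R'\}$ does not meet the closed convex set $\{P+H:H\succeq0\}$. Strict separation gives a symmetric matrix $G$, necessarily psd, and constants such that
$$0\le\max_{Q\in\mathcal K}\langle G,Q\rangle<\sigma_0<\sigma_1<\langle G,P\rangle .$$
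The first inequality holds because $\mu\otimes\mu\in\mathcal K$.

Symmetrizing a law with marginals $\mu$ preserves its product with $G$ and does not increase its mutual information. By compactness, there is $\varepsilon>0$ with the following property. Every law whose marginals are within $\varepsilon$ of $\mu$, and whose mutual information is at most $R'$, has product at most $\sigma_0$ with $G$.

Use the score of $G$ with $t=1$, but set $u(x)=0$ whenever the empirical law of $x$ is not within $\varepsilon$ of $\mu$. This score has $\varsigma=1$ and separates. ∎

When $R<I$, all other images differ from $X$ with probability tending to $1$. For classmates this holds because $\operatorname{tr}P<1$. For other classes it holds because $\hat I(X,X)$ tends to the entropy of $\mu$, which is at least $I$. So we only need to compute $\delta(x,y)$ for $x\ne y$.

### 4.2 Finite exponents

Let $f$ be a random function from $\Omega$ to $\{-1,0,1\}$, and let $\varepsilon>0$. Take $d=O(N)$ independent copies of $f$ as the coordinates of $\phi$. By Hoeffding's inequality and a union bound over $M^{2N}$ pairs, some realization satisfies
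$$\big|\,\delta(x,y)/d-E|f(x)-f(y)|^\beta\big|\le\varepsilon\quad\text{for all }x,y.$$
It is thus enough to find $f$ such that $E|f(x)-f(y)|^\beta=c_0-c_1\sigma(x,y)$ for $x\ne y$, with $c_1>0$ independent of $N$.

Given $(\varsigma,u)$, draw a fair sign $\chi$. Then draw independent bits $\xi(x)$, $x\in\Omega$, with means $(1+\chi u(x))/2$. For $x\ne y$, conditionally on $(\varsigma,u)$, we have $E\xi(x)=\frac12$ and $E\xi(x)\xi(y)=\frac14(1+u(x)u(y))$. Therefore
$$E|\xi(x)-\xi(y)|^\beta=\tfrac12-\tfrac12u(x)u(y).\tag{3}$$
When $\varsigma=1$ always, the choice $f=\xi$ proves (a).

Next, multiply the bits by independent fair signs $\chi_x$. Signed coordinates are also what gives the threshold $\beta>2$ in [7]. We obtain
$$E|\chi_x\xi(x)-\chi_y\xi(y)|^\beta=1+\tfrac14(2^{\beta-1}-2)\,(1+u(x)u(y)).\tag{4}$$
The coefficients of $u(x)u(y)$ in (3) and (4) have opposite signs exactly when $\beta>2$. In that case, use (3) when $\varsigma=1$ and (4) when $\varsigma=-1$. Replace $f$ by zero with a suitable probability in one of the two cases, so that the coefficients have equal absolute values. This gives the required $f$ for any score. The first score of Lemma 4 and its gap $\sigma_1-\sigma_0$ depend only on $M$ and $\varepsilon$, which proves (b).

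### 4.3 The maximum norm

Let $G$ be the matrix of the first score of Lemma 4. For a large constant $C$, normalize $C-G$ into a probability law $\Delta$ on $\mathcal A^t\times\mathcal A^t$. Draw a triple $(\mathbf i,a,b)$, with $(a,b)\sim\Delta$ independent of $\mathbf i$. The probability that $x_{\mathbf i}=a$ and $y_{\mathbf i}=b$ is a decreasing affine function $q(x,y)$ of $\sigma(x,y)$. Let $0<q_1<q_0$ be its values at $\sigma_1$ and $\sigma_0$.

Draw $\ell=\lceil3\log N/\log(q_0/q_1)\rceil$ independent triples, and independent fair signs $\chi_x$. Put $f(x)=1$ if $\chi_x=1$ and $x_{\mathbf i}=a$ for all the triples. Put $f(x)=-1$ if $\chi_x=-1$ and $x_{\mathbf i}=b$ for all the triples. Otherwise put $f(x)=0$. For $x\ne y$,
$$\Pr\{|f(x)-f(y)|=2\}=\tfrac12q(x,y)^\ell .$$

Take $d=\lceil N^2q_0^{-\ell}\rceil=N^{O(1)}$ independent copies. All distinct pairs with $\sigma\le\sigma_0$ are at distance $2$, except with probability $M^{2N}e^{-N^2/2}$. A given pair with $\sigma\ge\sigma_1$ is at distance $2$ with probability at most $dq_1^\ell\le2/N$. Fixing a good realization proves (c).

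### 4.4 Precision one half

Two distinct binary maps can realize any score. In (3), draw a second family of bits for the second argument, with $u$ replaced by $\varsigma u$. Sample as in Section 4.2, and append to each word its complement. We obtain maps $\phi',\phi''$ into binary words of length $2d_0=O(N)$ and weight $d_0$. With probability tending to $1$, the Hamming distance from $\phi'(X)$ to $\phi''(\cdot)$ is smaller for every classmate than for every image of another class.

We now simulate these two maps with a single one, for half of the pairs. Fix an integer $L$, and give each $x\in\Omega$ a label $\ell(x)\in\{1,\dots,L\}$. Random labels show that we can have $\Pr\{\ell(X)=\ell(Y)\}\le1/L+o(1)$. By symmetry,
$$\Pr\{\ell(X)>\ell(Y)\}\ge\tfrac12(1-1/L)-o(1).\tag{5}$$

A random code over four symbols, written with indicator vectors, gives words $h(x)\in\{0,1\}^{4n}$ of weight $n$ at pairwise distances at least $5n/4$. We can take $n=O(N)$ and $n\ge Ld_0$. The recoding $\phi(x)$ is made of three kinds of blocks.

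- For each pair $i>j$, one block holds $\phi'(x)$ if $\ell(x)=i$, holds $\phi''(x)$ if $\ell(x)=j$, and is zero otherwise.
- For each $i$, a block of length $8n$ is repeated $100^i$ times. It holds $(\mathbf 0,\mathbf 0)$ if $\ell(x)<i$, $(h(x),h(x))$ if $\ell(x)=i$, and $(\mathbf 1,\mathbf 0)$ if $\ell(x)>i$.
- For each $i$, a block of length $m_i=4n\sum_{1\le j<i}100^j$ is all ones if $\ell(x)=i$, and zero otherwise.

Let $\ell(x)=i>j=\ell(y)$. The first kind contributes the distance from $\phi'(x)$ to $\phi''(y)$, plus the constant $2(L-2)d_0$. This is at most $2n$ in total. The second kind contributes $2n\,100^i+m_i-m_j$, and the third $m_i+m_j$. The sum of these last two contributions does not depend on $j$. Altogether,
$$2n\,100^i\le\delta(x,y)\le2.2\,n\,100^i .$$

Distinct images that both have label $i$ are at distance at least $2.5\,n\,100^i$. Images with a larger label are further still. So a query sees the images with smaller labels first, in the order given by $\phi'$ and $\phi''$. With (5), this proves (d). ∎

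## 5. UPPER BOUND FOR $\beta\le2$

We now show that, above $J$, two relevant images are almost never neighbors of each other in both directions.

**Theorem 5.** *Let $0<\beta\le2$ and $R>J$. For every admissible sequence of recodings, the set*
$$S=\{(x,y):\ \delta(x,y)<\min(r(x),r(y))\}$$
*satisfies $P^N(S)\to0$.*

Since $(X,Y)$ is exchangeable, $2\Pr\{\delta(X,Y)<r(X)\}\le1+P^N(S)$. Thus Theorem 5 and Lemma 2 give the remaining bound $1/2$ of Theorem 1.

We use three published results.

- *Embedding* [12]. For $0<\beta\le2$, there is a map $\omega$ from $\mathbb R$ into a Hilbert space with $|\omega(s)-\omega(t)|^2=|s-t|^\beta$.
- *Hypercontractivity* [2]. Since $P$ is connected, there is $\gamma>0$ such that $P^N(B\times B)\le\mu^N(B)^{1+2\gamma}$ for all $N$ and all $B\subset\Omega$.
- *Reverse hypercontractivity* [10, Corollary 1.9 and Theorem 1.14]. Let $\Theta$ have independent coordinates on a finite product space. Let $\Theta'$ be obtained by redrawing each coordinate independently with probability $\eta$. If two sets $B,B'$ have measure at least $u$, then $\Pr\{\Theta\in B,\Theta'\in B'\}\ge u^{4/\eta}$.

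Suppose that $P^N(S)\ge\varepsilon>0$ along a subsequence, to which all asymptotic notation refers. We first select a set $A$ that $S$ connects well. On $A$, we turn the comparison of $\delta$ with $r$ into the comparison of a centered inner product with $1$. We then show that the corresponding vectors nearly all point in one direction, which contradicts the centering.

Choose $Q\in\mathcal Q$ with $Q\succeq P$ and $I(Q)<R$. Let $D$ be the diagonal matrix of $\mu$, and fix $\eta\in(0,1)$ so small that
$$P'=(1-\eta)P+\eta D,\qquad Q'=(1-\eta)Q+\eta D$$
satisfy $I(Q')<R$. Since $0\preceq P'\preceq Q'$, the Kronecker powers satisfy
$$0\preceq P'^N\preceq Q'^N.\tag{6}$$

Put
$$W(x,y)=\delta(x,y)-\tfrac12(r(x)+r(y)).$$
Then $W<0$ on $S$. By Lemma 2(b), the set $\{W<0\}$ has exponentially small measure under both $Q'^N$ and $\mu^N\otimes\mu^N$.

With $\psi(x)=(\omega(\phi_l(x)))_{l\le d}$, we have $\delta(x,y)=|\psi(x)-\psi(y)|^2$. Hence
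$$\sum_{i,j}c_ic_jW(x_i,x_j)=-2\Big|\sum_ic_i\psi(x_i)\Big|^2\quad\text{whenever }\sum_ic_i=0.\tag{7}$$

### 5.1 Choice of a set

If $(x,y)\in S$, then $r(x)$ and $r(y)$ are positive. The triangle inequality for $\sqrt\delta$ gives $r(y)\le4r(x)$, and conversely.

Divide $\{r>0\}$ into layers by cutting the values of $\log_4r$ into randomly shifted intervals of length $4$. On a layer, $r_0\le r<256r_0$ for some $r_0$. Divide each layer into cells by a randomly shifted cubic grid in $\mathbb R^d$ of side $4d(256r_0)^{1/\beta}$. Each of the two steps separates a given pair of $S$ with probability at most $1/4$.

Write $s(B)=P^N(S\cap(B\times B))$. We can fix the shifts so that the sum of $s$ over the cells is at least $\varepsilon/2$. Among all nonempty subsets of cells, let $A$ maximize $s(A)/\mu^N(A)^{1+\gamma}$. The maximum is at least $\varepsilon/2$. Hypercontractivity then gives $\mu^N(A)^\gamma\ge\varepsilon/2$. So $\mu^N(A)$ and $s(A)$ are bounded away from zero.

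Let $\nu$ be $\mu^N$ conditioned on $A$. By maximality,
$$s(B)\le s(A)\,\nu(B)^{1+\gamma}\quad\text{for all }B\subset A.\tag{8}$$
Rescale $\phi$ so that $r_0=1$ on the layer of $A$. On $A$, we then have $r\ge1$ and $|W|\le2^{12}d^3$.

### 5.2 Use of the dimension

The next lemma is a rank argument, in the spirit of the bounds on equilateral sets in [3].

**Lemma 6.** *There is an integer $n$, bounded by a polynomial in $d$ that depends only on $\beta$, such that for every $Z\subset A$*
$$E_{\nu\otimes\nu}\big[|W|\,1_{Z\times Z}\big]\ge\frac{\nu(Z)^2}{2n^2}.$$

*Proof.* Round each coordinate of $\phi$ to a grid of step $(8d)^{-1/\beta}$, and let $\tilde\psi$ be the resulting version of $\psi$. Then $|\psi-\tilde\psi|^2\le1/8$. Since $A$ lies in one cell, $\tilde\psi(A)$ spans a space of dimension at most $n_0=d\lceil4d(2048d)^{1/\beta}+2\rceil$. Let $n=2n_0+3$.

We claim that any $x_1,\dots,x_n\in A$ satisfy $\sum_{i\ne j}|W(x_i,x_j)|\ge\frac12$. Otherwise, (7) and $W(x,x)\le-1$ give $|\sum c_i\psi(x_i)|^2\ge|c|^2/4$ whenever $\sum c_i=0$. The vectors $c$ with $\sum c_i=0$ and $\sum c_i\tilde\psi(x_i)=0$ form a space of dimension greater than $n/2$. So the linear map $c\mapsto\sum c_i(\psi-\tilde\psi)(x_i)$ has squared Hilbert–Schmidt norm greater than $n/8$. But this squared norm is at most $n/8$.

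The lemma follows by drawing the $x_i$ independently from $\nu$ conditioned on $Z$. ∎

### 5.3 A centered inner product

**Lemma 7.** *There is a map $v$ from $\Omega$ to a Euclidean space, zero outside $A$, such that $k(x,y)=\langle v(x),v(y)\rangle$ has the following properties.*

*(a) $Ev(X)=0$.*

*(b) $k>1$ on $S\cap(A\times A)$, outside a set of $P^N$-measure $o(1)$.*

*(c) There are integers $m\to\infty$ such that $E_{P'^N}k^j\le4$ for all $1\le j\le2m^3$.*

*Proof.* We use a capped form of matrix scaling [14]. Let $w:A\to(0,nN]$ minimize
$$\tfrac12E_{\nu\otimes\nu}[w(x)w(y)W(x,y)]-E_\nu\log w .$$
The minimum exists, since the first term is bounded and the second tends to $+\infty$ when a value of $w$ tends to zero. Put
$$V(x,y)=w(x)w(y)W(x,y),\qquad\tau(x)=E_\nu V(x,\cdot),\qquad\bar\tau=E_\nu\tau .$$
The derivative with respect to $\log w(x)$ is $\nu(x)(\tau(x)-1)$. Hence $\tau\le1$, with equality outside $Z=\{w=nN\}$.

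We have $|V|\le e^{o(N)}$, and $\{V<0\}$ has exponentially small measure. So the negative parts satisfy $E_\nu\tau_-\le E_{\nu\otimes\nu}V_-\le e^{-cN}$ for some $c>0$. By Lemma 6,
$$\tfrac12N^2\nu(Z)^2\le E_{\nu\otimes\nu}|V|=\bar\tau+2E_{\nu\otimes\nu}V_-\le2 .$$
Thus $\nu(Z)\le2/N$ and $\bar\tau=1-o(1)$. Define
$$k(x,y)=\tau(x)\tau(y)-\bar\tau\,V(x,y)$$
on $A\times A$, and $k=0$ elsewhere.

This matrix is psd. Indeed, by (7) the quadratic form $V$ is nonpositive on a hyperplane, so it is not positive definite on any plane. It is positive on the vector $\nu$, since $\nu^TV\nu=\bar\tau$. For any vector $c$, the vector $c'=c-(\nu^TVc/\bar\tau)\nu$ is $V$-orthogonal to $\nu$. Therefore $c'^TVc'\le0$, and $c^Tkc=-\bar\tau\,c'^TVc'\ge0$.

Let $v$ be a Gram representation of $k$. Then (a) follows from $\nu^Tk\nu=0$. Property (b) holds because $k=1-\bar\tau V$ on $(A\setminus Z)^2$.

For (c), note that $k(x,y)>1$ requires $W(x,y)<0$, or $\tau(x)<-1$, or $\tau(y)<-1$. So $Q'^N\{k>1\}$ is exponentially small, while $|k|\le e^{o(N)}$. We can therefore choose $m\to\infty$ so slowly that $E_{Q'^N}k_+^{j_0}\le2$ for the odd integer $j_0=2m^3+1$.

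Entrywise powers of $k$ are psd, and so is $Q'^N$. Hence $E_{Q'^N}k^{j_0}\ge0$, which gives $E_{Q'^N}|k|^{j_0}\le4$. By Hölder's inequality, the same bound holds for all smaller exponents. Finally, (6) gives $E_{P'^N}k^j\le E_{Q'^N}k^j$. ∎

### 5.4 Reduction within a class

Let $\Theta$ be the class of $X$ and $Y$. Let $U$ be an independent random set containing each position independently with probability $\eta$. For $i\in U$, draw $\Theta'_i$ afresh from the posterior law of $\Theta_i$ given $X_i$. For $i\notin U$, put $\Theta'_i=\Theta_i$.

Let $\mathcal G$ be the $\sigma$-field generated by $\Theta$, $\Theta'$, $U$ and $X_U$. Two conditionally independent copies of $X$ given $\mathcal G$ have the joint law $P'^N$. Hence the tensors $T_j=E[v(X)^{\otimes j}\,|\,\mathcal G]$ satisfy
$$E|T_j|^2=E_{P'^N}k^j\le4\qquad(j\le2m^3).\tag{9}$$
By Jensen's inequality, the same bound holds for $\bar T_j=E[v(X)^{\otimes j}\,|\,\Theta]$.

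Put $\kappa=m^{-1/4}$, and write $\Pi_F$ for the orthogonal projection on a subspace $F$.

**Lemma 8.** *If $F$ is a $\mathcal G$-measurable subspace of dimension at most $2m^2$, then $|\Pi_Fv(X)|\le1+\kappa$ with probability $1-o(1)$.*

*Proof.* Let $j=m^3$, and let $\Pi$ be the projection on the symmetric tensors of $F^{\otimes j}$. Its rank is at most $(j+1)^{2m^2}$. We have $|\Pi_Fv|^{2j}=\langle v^{\otimes2j},\Pi\rangle$. By Cauchy–Schwarz and (9),
$$E|\Pi_Fv(X)|^{2j}=E\langle T_{2j},\Pi\rangle\le2(j+1)^{m^2}.$$
The right side is $o((1+\kappa)^{2j})$, so Markov's inequality concludes. ∎

Let $\Sigma_\theta=E[v(X)v(X)^T\,|\,\Theta=\theta]$. Let $F_\theta$ be spanned by its $m^2$ leading eigenvectors, or be the whole space if there are fewer. Put
$$\zeta(\theta,x)=\Pi_{F_\theta}v(x).$$
The next lemma is a variant of Sidelnikov's moment inequality [13]. Inner products coming from many small eigenvalues have moments that grow at least like Gaussian ones, so (9) forces them to be negligible.

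**Lemma 9.** $E\big(k(X,Y)-\langle\zeta(\Theta,X),\zeta(\Theta,Y)\rangle\big)^2=O(1/m)$.

*Proof.* Condition on $\Theta$. Let $\Gamma$ be the part of $\Sigma_\Theta$ orthogonal to $F_\Theta$. Let $\lambda$ be its largest eigenvalue, and let $b^2=\operatorname{tr}\Gamma^2$. The conditional mean square to be bounded is $b^2$. Also $m^2\lambda^2\le\operatorname{tr}\Sigma_\Theta^2=|\bar T_2|^2$.

Let $g,g'$ be independent centered Gaussian vectors with covariance $\Gamma$. Since $E\langle v(X),\Gamma v(X)\rangle=b^2$, Jensen's inequality and Cauchy–Schwarz give
$$(2m-1)!!\,b^{2m}\le E\langle v(X),g\rangle^{2m}=\langle\bar T_{2m},Eg^{\otimes2m}\rangle\le|\bar T_{2m}|\,\big(E\langle g,g'\rangle^{2m}\big)^{1/2}.$$

The last expectation equals $(2m-1)!!\,EH^m$, where $H=\langle g,\Gamma g\rangle$. The variable $H$ is a sum of squared standard Gaussians, with weights at most $\lambda^2$ that add up to $b^2$. Gaussian integration by parts gives $EH^{l+1}\le(b^2+2l\lambda^2)EH^l$. Therefore
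$$(2m-1)!!\,b^{4m}\le|\bar T_{2m}|^2(b^2+2m\lambda^2)^m .$$

If $b^2\ge2m\lambda^2$, the bound $(2m-1)!!\ge(m/e)^m$ yields $b^2\le(2e/m)|\bar T_{2m}|^{2/m}$. Otherwise $b^2\le(2/m)|\bar T_2|^2$. Averaging over $\Theta$ with (9) proves the lemma. ∎

Call a pair $(\theta,x)$ *long* if $|\zeta(\theta,x)|\ge1-2\kappa$. For large $N$, this implies $x\in A$. Let $\mathcal S$ be the event $(X,Y)\in S\cap(A\times A)$, whose probability is $s(A)$.

Lemmas 7(b), 8 and 9 show that on $\mathcal S$, outside an event of probability $o(1)$, the vectors $\zeta(\Theta,X)$ and $\zeta(\Theta,Y)$ have norms at most $1+\kappa$ and inner product at least $1-\kappa$. Hence:

**(A)** On $\mathcal S$, outside an event of probability $o(1)$, both $(\Theta,X)$ and $(\Theta,Y)$ are long, and $|\zeta(\Theta,X)-\zeta(\Theta,Y)|=o(1)$.

Lemma 8 and Pythagoras' theorem give a second fact.

**(B)** Let $F\supset F_\Theta$ be as in Lemma 8. Outside an event of probability $o(1)$, if $(\Theta,X)$ is long then $|\Pi_Fv(X)-\zeta(\Theta,X)|^2\le6\kappa$. The same holds with $\Theta'$ in place of $\Theta$.

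### 5.5 Removing the class

Apply (B) with $F=F_\Theta+F_{\Theta'}$. Outside an event of probability $o(1)$, if $(\Theta,X)$ and $(\Theta',X)$ are both long, then their vectors $\zeta$ are at distance $o(1)$.

We compare directions by random hyperplanes, as in [5]. Let $g$ be a standard Gaussian vector, independent of everything else. Put $\xi_g(\theta,x)=\operatorname{sign}\langle g,\zeta(\theta,x)\rangle$ if $(\theta,x)$ is long, and $\xi_g(\theta,x)=0$ otherwise. Two vectors at angle $\vartheta$ receive opposite signs with probability $\vartheta/\pi$. Thus
$$\Pr\{\xi_g(\Theta,X)\,\xi_g(\Theta',X)=-1\}=o(1).\tag{10}$$

Fix $g$ and $X=x$. Then $\Theta$ has independent coordinates, and $\Theta'$ redraws each of them with probability $\eta$. Let $p_\pm(g,x)$ be the conditional probabilities that $\xi_g(\Theta,x)=\pm1$. By reverse hypercontractivity, the conditional probability of the event in (10) is at least $\min(p_+,p_-)^{4/\eta}$. Therefore $E\min(p_+,p_-)=o(1)$.

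Let $h_g(x)\in\{-1,1\}$ be the more probable sign. It does not depend on the class, and
$$\Pr\{\xi_g(\Theta,X)=-h_g(X)\}=o(1).\tag{11}$$
The same holds for $Y$. By (A), it follows that $\Pr\{\mathcal S,\ h_g(X)\ne h_g(Y)\}=o(1)$.

Let $B_\pm=\{x\in A:h_g(x)=\pm1\}$. With probability $1-o(1)$ over $g$, we get from (8)
$$s(A)-o(1)\le s(B_+)+s(B_-)\le s(A)\max(\nu(B_+),\nu(B_-))^\gamma .$$
So $h_g$ equals a constant $h_g^*$ on a part of $A$ of $\nu$-measure $1-o(1)$. With (11), this gives $\Pr\{\xi_g(\Theta,X)=-h_g^*\}=o(1)$.

### 5.6 End of the proof

Take an independent copy $(\tilde\Theta,\tilde X)$ of $(\Theta,X)$, with the same $g$. By the last estimate, the two pairs receive opposite signs with probability $o(1)$. In other words, the angle between their vectors $\zeta$ has expectation $o(1)$ on the event that both are long.

By (A), a pair is long with probability at least $s(A)-o(1)$, which is bounded away from zero. We can therefore fix a long value of $(\tilde\Theta,\tilde X)$ for which this expectation is still $o(1)$. Let $z$ be the unit vector in the direction of its $\zeta$. Outside an event of probability $o(1)$, if $(\Theta,X)$ is long then $\langle\zeta(\Theta,X),z\rangle\ge1-o(1)$.

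Apply (B) with $F=F_\Theta+\mathbb Rz$. On the same event, again up to probability $o(1)$,
$$\langle v(X),z\rangle=\langle\Pi_Fv(X),z\rangle\ge1-o(1).$$
Let $B=\{x:\langle v(x),z\rangle\ge\frac12\}$, a subset of $A$. By (A), $s(B)\ge s(A)-o(1)$. By (8), $\nu(B)=1-o(1)$.

On the other hand, (9) gives $E\langle v(X),z\rangle^2\le E|T_2|\le2$. Lemma 7(a) and Cauchy–Schwarz now give
$$0=E\langle v(X),z\rangle\ge\tfrac12\mu^N(B)-\sqrt{2\mu^N(A\setminus B)}=\tfrac12\mu^N(A)-o(1).$$
This is impossible, since $\mu^N(A)$ is bounded away from zero. Theorem 5 is proved, and with it Theorem 1. ∎

## 6. OPTIMIZATION OVER $\beta$

By Theorem 1, the choice of $\beta$ changes the limit precision on an interval of rates exactly when $J<I$. This can be read directly from $P$.

**Proposition 10.** *For connected $P$, we have $J=I$ if and only if all entries of $P$ are positive and*
$$\sum_{a,b}c(a)c(b)\log P(a,b)\ge0\quad\text{whenever }\sum_ac(a)=0.$$

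*Proof.* Every matrix allowed in (2) is $P$ plus a sum of matrices $cc^T$ with $\sum c(a)=0$. If $P$ has positive entries, each such direction is feasible. The derivative of $I(\cdot)$ along it is the displayed sum. Since $I(\cdot)$ is convex, this settles the positive case.

If $P$ has a zero entry, connectedness gives distinct levels $a,a',a''$ with $P(a,a')>0$, $P(a',a'')>0$ and $P(a,a'')=0$. Let $c$ take the values $1,-2,1$ on these levels and vanish elsewhere. The direction $cc^T$ is feasible and increases a zero entry, so the derivative along it is $-\infty$. ∎

### 6.1 Exponential

Let $\mathcal A=\{0,\dots,M-1\}$, and let $\pi$ be any law on $\mathcal A$ with $\pi(0)>0$. Add to $\Theta_i$ a geometric variable of ratio $\lambda\in(0,1)$, and saturate at $M-1$. Then $p(a|\theta)=c(a)\lambda^{-\theta}1_{\theta\le a}$ for a positive function $c$.

Put $\Phi(a)=\log\sum_{\theta\le a}\pi(\theta)\lambda^{-2\theta}$, a nondecreasing function. Up to terms that depend on one argument only,
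$$\log P(a,b)=-\tfrac12|\Phi(a)-\Phi(b)| .$$
The condition of Proposition 10 holds, so $J=I$. The formula also shows that the likelihood ratio is, up to such terms, an $L_1$ distance after a monotone recoding of each component. This agrees with the preference for $L_1$ found in [16].

### 6.2 Uniform

Let $\Theta_i$ be uniform on an integer interval, and add a noise that is uniform on another one, each interval having at least two points. The two extreme levels never occur in the same class, so $J<I$. The preference for a large $\beta$ found in [16] thus survives the optimization of the recoding: no admissible recoding with $\beta\le2$ can match $\beta>2$ between these two rates.

For an explicit case, take $\Theta_i$ uniform on $\mathbb Z_4$, with noise uniform on $\{0,1\}$. Under $P$, the difference of the two levels has the law $(\frac12,\frac14,0,\frac14)$. Let $Q$ be the translation invariant law with differences $\frac1{16}(9,3,1,3)$.

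The matrix $Q-P$ is a positive multiple of $(-1)^{a-b}$, so $Q\succeq P$. Moreover, $\log Q$ is a constant plus a positive multiple of $\cos(\pi(a-b)/2)$, which is psd and orthogonal to $Q-P$. By convexity, $Q$ is the minimizer in (2). Hence
$$I=\tfrac12\log2\approx0.347,\qquad J=\tfrac32\log3-2\log2\approx0.262 .$$
With four levels, about a quarter of the exponent is already lost.

### 6.3 Uniform on a Curve

The loss can be almost total. Let $q\ge5$ be prime. Take $\Theta_i$ uniform on $\mathcal A=\mathbb F_q^3$, and add a noise that is uniform on $\{(t,t^2,t^3):t\in\mathbb F_q\}$. The difference of two levels in a class takes at most $q^2$ values, so $I\ge\log q$.

By Weil's bound [17], the nontrivial Fourier coefficients of the noise have modulus at most $2/\sqrt q$. So the nontrivial eigenvalues of the transition matrix of $P$ are at most $\lambda=4/q<1$. Thus $P$ is connected, and
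$$\lambda D+(1-\lambda)\,\mu\otimes\mu\succeq P .$$
By convexity,
$$J\le\lambda\log q^3=\frac{12\log q}{q}.$$
As $q$ grows, $I$ tends to infinity while $J$ tends to zero.

## 7. CONCLUSIONS

For iid quantized components with a connected pair law, we have found the best limit precision of every $L_\beta$ distance, over all shared recodings of subexponential dimension, at every rate other than $J$ and $I$. There are only two behaviors, separated at $\beta=2$. A system with $\beta\le2$ cannot exceed precision one half beyond the rate $J$. It can recover the whole range up to $I$ by using different maps for queries and database, as at the start of Section 4.4, or by using any $\beta>2$.

The first limit of the result is the model: the components are independent and take finitely many values. The second is that it is asymptotic. We have not tracked the speed of convergence, and the recodings of Section 4 are random tables that we have not made efficient. It remains to find the exact exponential dimension that a Euclidean system needs between $J$ and $I$, and to extend the upper bound to dependent components.
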